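# Service Placement as Caching with Priorities: The Storage Cost of Rounding in Dense Multi-cell Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge base stations (BSs) with overlapping cells must choose which services to store and which requests to serve, subject to storage, computation, uplink and downlink limits. Poularakis et al. proposed rounding a linear program (LP) for this problem, but their constant-factor guarantee rests on an assumption about the LP solution that can fail. We ask how much storage is needed to keep the cloud load within $1+\varepsilon$ of the LP value, and every other load within $1+\varepsilon$ of its capacity plus three requests. For every coverage pattern, up to an additive term, the worst-case storage factor lies between $\beta$ and $O(\beta/\varepsilon)$. Here $\beta$ is the worst integrality gap of set cover on that pattern when the BSs are given priorities.

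For $N$ disks with $T$ distinct radii, at any density, we obtain a randomized polynomial-time algorithm that uses $O(T/\varepsilon)$ times the storage, plus room for $O(T^2\varepsilon^{-3}\log N)$ services per BS. Relative to the LP, the factor $T/\varepsilon$ is optimal for $T\ge3$, and a logarithmic additive term is necessary. For arbitrary coverage, $U$ users and fixed $\varepsilon$, the factor is at most $O((\log\log NU)^2)$ times that of plain caching, and an increase by $\Omega(\log\log NU)$ can be unavoidable.

## I. Introduction

### A. Motivation

In mobile edge computing, a request avoids the trip to a remote cloud if a BS in range stores the requested service and has computation and bandwidth to spare. These resources behave differently. One stored copy is shared by all users of the service, whereas processor cycles and spectrum are consumed by each request. In a dense deployment, a user is in range of many BSs, so the decisions of all these BSs are coupled.

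Poularakis, Llorca, Tulino, Taylor and Tassiulas [1] formulated this as the *joint service placement and request routing* problem (JSPRR), whose objective is the load of the cloud. They round its LP relaxation independently. For large capacities, they derive factors of about 3 on the objective and 4 on each constraint. Their analysis assumes that the fractional cloud share of each user is at least the probability that rounding leaves no copy in its range. This fails whenever the LP serves a user entirely at the edge and all copies in its range are fractional.

Other approaches do not supply the missing guarantee. Constant factors are known for maximizing the *served* demand in caching and related models [2], [3], [4], but they give no multiplicative bound on the cloud load. Covering with hard capacities has a logarithmic approximation [5], and the constant factors in [6] require enlarging the cells. Quasi-uniform sampling [7], [8] exploits disk geometry without enlargement, but ignores loads. Closest in spirit are [9] and [10], which relate column-restricted covering programs to covering with priorities. There, a chosen set supplies its full capacity to *every* element it covers. In JSPRR, capacity is divided among users and among services.

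Three questions therefore remain:

- *Is a constant-factor guarantee possible for disk-shaped cells, however densely they overlap?*
- *Can storage absorb almost all of the loss, leaving computation, bandwidth and cloud load nearly intact?*
- *How much harder than caching is service placement?*

### B. Methodology and Contributions

We answer these questions with the LP of [1] as the benchmark. Each bound below concerns solutions with the near-exact loads described in the abstract.

1. **A reduction for every topology.** Rank the BSs and let each user accept only BSs up to some rank. Any factor-$\beta$ LP rounding for the resulting *uncapacitated* covering problems solves JSPRR with $O(\beta/\varepsilon)$ times the storage, plus $O(\beta^2\varepsilon^{-3}\log N)$ services per BS (Theorem 3). Nothing is assumed about the LP solution.

2. **A converse for every topology.** Load constraints can simulate any ranking, so the integrality gap of these covering problems is also a lower bound (Theorem 1).

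3. **Constant factors at any density.** For disks with $T$ distinct radii, $\beta=O(T)$ (Theorem 5). If $T$ and $\varepsilon$ are fixed and each BS can hold $\ln N$ of the largest services, the storage overhead is constant. The analysis in [1] also assumes this much storage. To our knowledge, this is the first such guarantee that holds for all LP solutions at unbounded density.

4. **Matching lower bounds.** The factor $\Omega(T/\varepsilon)$ is necessary for $T\ge3$ (Theorem 2), and so is a logarithmic additive term (Proposition 1). These are integrality gaps, not computational hardness results.

5. **A comparison with caching.** For fixed $\varepsilon$, load constraints multiply the storage factor of caching by $O((\log\log NU)^2)$ on every topology (Theorem 4). For disks with arbitrary radii, the worst-case increase is $\Theta(\log\log NU)$.

Section II gives the model. Section III proves the lower bounds, and Section IV presents the algorithm. Section V applies it to specific coverage patterns, and Section VI concludes.

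## II. Model and Problem Definition

We use the model of [1]. There are sets $\mathcal N,\mathcal U,\mathcal S$ of $N$ BSs, $U$ users and $S$ services. User $u$ requests service $s_u$ and is covered by the BSs in $\mathcal N_u$. Service $s$ occupies $r_s$ units of storage, BS $n$ has $R_n$ units, and $r=\max_s r_s$.

The index $k\in\{1,2,3\}$ denotes computation, uplink and downlink. A request for $s$ consumes $c_{sk}$ units of resource $k$, and BS $n$ has capacity $C_{nk}>0$. With $l$ denoting the cloud, JSPRR minimizes $\sum_u y_{lu}$ over binary variables satisfying

$$\sum_{n\in\mathcal N_u\cup\{l\}}y_{nu}=1,\qquad y_{nu}\le x_{ns_u}\quad(n\in\mathcal N_u),\tag{1}$$

$$\sum_s r_sx_{ns}\le R_n,\qquad \sum_u c_{s_uk}\,y_{nu}\le C_{nk}.\tag{2}$$

We set $y_{nu}=0$ for BSs outside $\mathcal N_u$. We also set $x_{ns}=0$ if a single request for $s$ exceeds a capacity of $n$, which does not change the integral optimum. Let $(x^\dagger,y^\dagger)$ be an optimal solution of the LP relaxation and $\xi$ its value.

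**Definition 1.** For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a binary solution of (1) with cloud load at most $(1+\varepsilon)\xi$, in which each BS $n$ uses at most $(1+\varepsilon)C_{nk}+3\max_s c_{sk}$ of each resource $k$.

Our goal is an $\varepsilon$-solution that uses little storage. For a vector $z$, write $z(F)=\sum_{n\in F}z_n$.

**Definition 2.** Let $\mathcal F$ be a family of subsets of $\mathcal N$. A *$z$-net* is a set that meets every $F\in\mathcal F$ with $z(F)\ge1$. A *$\beta$-rounding* is a procedure that, given $z,q\ge0$, returns a $z$-net $Y$ with $q(Y)\le\beta\, q\cdot z$. The least $\beta\ge1$ for which one exists is $\operatorname{gap}(\mathcal F)$.

Thus $\operatorname{gap}(\mathcal F)$ is the worst integrality gap of weighted covering over subfamilies of $\mathcal F$. Choosing $\{n:z_n\ge1/N\}$ is an $N$-rounding, so we assume $\beta\le N$. A net can be confined to a subset by making $z$ zero and $q$ sufficiently large outside it.

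**Definition 3.** The *coverage family* is $\mathcal C=\{\mathcal N_u:u\in\mathcal U\}$. Given *levels* $h:\mathcal N\to\{0,\dots,H-1\}$, its *priority family* is

$$\mathcal C_h=\big\{\{n\in A:h_n\le t\}:A\in\mathcal C,\ 0\le t<H\big\}.$$

Logarithms inside asymptotic notation are taken to be at least 1.

## III. Complexity Analysis

In this section all service requirements equal one and bandwidth is abundant. Every instance has $\xi=0$, so an $\varepsilon$-solution must serve all users at the edge.

### A. Special case 1: Caching with small storage

We first show that a constant factor needs logarithmic storage, even without load constraints. The construction turns the harmonic strategy for the cup game [11] into a tree.

**Proposition 1.** For all integers $J,R\ge1$ there is an instance with unit disks, abundant computation, $R_n=R$, $\xi=0$ and $\ln N\le Re^{O(J)}$, in which every $\varepsilon$-solution stores more than $JR$ services at some BS.

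*Proof.* Let $m=e^{O(J)}$ be the least integer with $\sum_{i=2}^m1/i\ge J$, and let $S=mJR$. Consider the tree whose nodes are the chains $\mathcal S=A_m\supset\dots\supset A_i$ with $|A_j|=jJR$. Nodes with $i\ge2$ are BSs, so $N\le m^{S+1}$. Each leaf, where $i=1$, has one user for every service in $A_1$ and is covered by its ancestors.

Place the leaves in depth-first order on a circle of radius $1/2$. Each BS must cover an arc. Any arc can be cut out by sliding a unit disk from the center toward and past the arc's midpoint.

Fractionally, a node stores $1/(iJ)$ of each service in $A_i$. This uses storage $R$ and serves everyone.

Suppose that each BS stores at most $JR$ whole services. Descend from the root, always choosing $A_{i-1}\subset A_i$ to avoid the services stored at the current node. The users at the resulting leaf are unserved. ∎

Fixing $J$ and letting $R$ grow rules out any guarantee of the form $O(R_n)+o(\log N)\,r$.

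### B. General case: Loads encode priorities

**Theorem 1.** Let $\mathcal C$ be any coverage family, let $h$ have $H$ levels, and let $1\le\beta<\operatorname{gap}(\mathcal C_h)$. For every $S$ there is an instance with coverage sets from $\mathcal C$, with $\xi=0$ and with $R_n>0$ proportional to $S$, in which every $\varepsilon$-solution stores more than $\beta R_n$ at some BS $n$. If $H=1$, the load constraints are redundant.

*Proof.* Choose $z,q$ such that every $z$-net $Y$ has $q(Y)>\beta\,q\cdot z$. By truncating $z$ at 1 and slightly increasing its zero entries, we may assume $0<z_n\le1$.

Suppose there are $K$ pairs $(A,t)$ whose set $F=\{n\in A:h_n\le t\}$ has $z(F)\ge1$. Put

$$G=\lceil10NKS/\varepsilon\rceil,\qquad D_t=G^{H-t}.$$

For each such pair and each service, create a *group* of $D_t$ users with coverage set $A$. Give BS $n$ storage $Sz_n$ and computation capacity $KSD_{h_n}$.

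Set $x_{ns}=z_n$, and route each group over its set $F$ in proportion to $z$. Only groups with $t\ge h_n$ use $n$, so this is feasible and $\xi=0$.

An $\varepsilon$-solution loads a BS to at most five times its capacity. The BSs of level above $t$ therefore serve at most

$$5NKSD_t/G\le\varepsilon D_t/2\tag{3}$$

requests in total. Hence every group uses a BS in its set $F$, and the BSs storing any one service form a $z$-net. Summing over services, the $q$-weighted storage exceeds $\beta\sum_nq_nR_n$.

When $H=1$, every computation capacity equals $U$. ∎

Since $S$ is arbitrary, no additive term depending only on $N$ and $\varepsilon$ avoids this bound. The case $H=1$ shows that plain caching already needs the factor $\operatorname{gap}(\mathcal C)$.

### C. Special case 2: Disks with several radii

For disks, $\operatorname{gap}(\mathcal C)=O(1)$ [8]. With priorities, however, disks can realize the set system that Pach and Tardos [12] built from rectangles.

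**Theorem 2.** Let $d\ge2$, $0<\varepsilon\le1/4$ and $S\ge d/\varepsilon$. There is a disk instance with at most $d+1$ distinct radii, $N\le4^d(S+1)$, $R_n=4\varepsilon S/d$ and $\xi=0$, in which every $\varepsilon$-solution stores more than $\frac{d}{16\varepsilon}R_n$ at some BS.

*Proof.* **The set system.** The *main* BSs are the pairs $(i,c)$ with $1\le i\le d$ and $c\in\{0,1\}^d$. For $a,b\in\{0,1\}^d$, define

$$F(a,b)=\{(i,c):c_{1..i}=a_{1..i},\ c_{i..d}=b_{i..d}\}.$$

This set has one element for each $i$ with $a_i=b_i$. Call $(a,b)$ a *location* if $|F(a,b)|\ge d/2$.

We claim that a set $Y$ containing at most a quarter of the main BSs misses $F(a,b)$ for some location. Start with a uniformly random string $c=b$. For $i=1,\dots,d$, flip bit $i$ if $Y$ contains $(i,c)$ or $(i,c\oplus e_i)$.

Each step is a bijection, so the current string remains uniform. The expected number of flips is therefore at most $2|Y|/2^d\le d/2$. Fix a start $b$ with at most $d/2$ flips, and let $a$ be the final string. Then $F(a,b)$ consists of the pairs $(i,c)$ met at steps without a flip. There are at least $d/2$ of them, and none is in $Y$.

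**The disks.** Put $m=2^d$ and $B=9m$. Place location $(a,b)$ at

$$\Big(\sum_j a_jB^{d-j+1},\ v(b)\Big),\qquad v(b)=\sum_jb_j2^{j-1}.$$

The condition $b_{i..d}=c_{i..d}$ says that $v(b)$ lies in an integer interval $[v^-,v^+]$. Give BS $(i,c)$ level $v^-$ and the disk of radius $\varrho_i=8mB^{2(d-i)}$ whose top point is

$$\Big(\sum_{j\le i}c_jB^{d-j+1},\ v^++\tfrac12\Big).$$

A location with $v(b)>v^+$ is outside this disk. Any other location lies at a depth $\eta\in[1/2,m]$ below the top, with some horizontal offset $\Delta$. It is covered exactly when $\Delta^2\le\eta(2\varrho_i-\eta)$, and the right side lies in $[\varrho_i/2,\,2m\varrho_i]$.

- If $a_{1..i}=c_{1..i}$, then $|\Delta|\le2B^{d-i}$, so $\Delta^2<\varrho_i/2$.
- Otherwise $|\Delta|\ge B^{d-i+1}/2$, so $\Delta^2>2m\varrho_i$.

Thus $F(a,b)$ is exactly the set of covering BSs of level at most $v(b)$. No location lies on a disk boundary.

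**The instance.** Create groups and computation capacities for the main BSs as in Theorem 1. Use $H=m$ and one pair per location, with threshold $t=v(b)$. Move each group to its own nearby point. Give it a private BS of capacity $(1-2\varepsilon)D_t$, whose disk has a common tiny radius and contains no other group.

Fractionally, each user sends $1-2\varepsilon$ to its private BS and spreads $2\varepsilon$ evenly over $F(a,b)$. Main BSs need only $x_{ns}=4\varepsilon/d$, so $\xi=0$.

In an $\varepsilon$-solution, the private BS serves at most $(1-\varepsilon)D_t+3$ users. By (3) and $\varepsilon D_t\ge10$, every group must still use its set $F(a,b)$. Each service is therefore stored at more than a quarter of the main BSs. Some BS stores more than $S/4=\frac d{16\varepsilon}R_n$ services. ∎

For fixed $\varepsilon$ and $S=\lceil2^d/\varepsilon\rceil$, we have $\log U=O(d2^d)$. The lower bound is then $\Omega(\log\log NU)$, even if an additive term polynomial in $\log N$ is allowed.

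## IV. Approximation Algorithm

We now prove that priorities are the only obstacle. The algorithm handles one service at a time. It prices each BS according to its accumulated load, converts the service's fractional routing into priority sets, and covers those sets.

### A. From a fractional routing to priority sets

Put $\delta=\varepsilon/20$. The LP may route a user over an arbitrary subset of $\mathcal N_u$, and such subsets have no useful structure. The next lemma replaces them with members of a single priority family, at almost no increase in price. Its level updates draw on proportional allocation [13], and its use of slack on filtering [14].

**Lemma 1.** Let $V\subseteq\mathcal N$ and $\mathcal U'\subseteq\mathcal U$. For $n\in V$, let $z_n\in(0,1]$ and $\kappa_n,p_n>0$. For $u\in\mathcal U'$, let $w_u\in[\delta,1-\delta]$. Suppose that numbers $y_{nu}\ge0$, supported on $n\in\mathcal N_u\cap V$, satisfy

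$$y_{nu}\le\delta z_n,\qquad\sum_ny_{nu}=w_u+\delta,\qquad L_n:=\sum_uy_{nu}\le\delta\kappa_nz_n.$$

Let $\Gamma=\max\{p_{\max}/p_{\min},1/\kappa_{\min}\}$. In polynomial time, one can compute a function $h$ with $O(\delta^{-1}\log N\log(U\Gamma/\delta))$ levels and split each demand $w_u$ into *pieces*. Each piece $i$ of user $u$ has a weight $\omega_i$ and a set $F_i\in\mathcal C_h$ contained in $\mathcal N_u\cap V$. Moreover:

- (a) $m_i:=z(F_i)\ge1/2$ for every piece;
- (b) $\mu_n:=\sum_{i:n\in F_i}\omega_i/m_i\le8\kappa_n$ for every $n\in V$;
- (c) $\sum_i\omega_i\max_{n\in F_i}p_n\le(1+5\delta)P$, where $P=\sum_np_nL_n$.

*Proof.* Scale the prices so that $p_{\min}=1$. Put $M=\lceil\log_2(4N)\rceil$ and $g=1+\delta/M$, and start with $h_n=\lceil\log_gp_n\rceil$.

**Raising levels.** For the current levels, define $t_u$ and $f_{nu}$ by

$$f_{nu}=\min\{1,2^{t_u-h_n}\}\quad(n\in\mathcal N_u\cap V),\qquad\sum_nz_nf_{nu}=1.$$

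Other entries of $f$ are zero. The real number $t_u$ exists and is unique because $z(\mathcal N_u\cap V)\ge(w_u+\delta)/\delta>1$.

Let $\pi_n=\sum_uw_uf_{nu}$. While some BS has $\pi_n>2\kappa_n$, raise its level by one and recompute the thresholds.

A raise cannot decrease any $t_u$. It therefore at most halves $\pi_n$ at the raised BS and does not decrease it elsewhere. Consequently, every BS that has ever been raised satisfies $\pi_n>\kappa_n$, and hence $L_n\le\delta z_n\pi_n$.

**Bounding prices.** At any stage, let $A=\sum_uw_ug^{t_u}$. The BSs in $\mathcal N_u\cap V$ with $h_n\le t_u$ have total $z$-value at most 1, so they carry at most $\delta$ of the flow of $u$. At least $w_u$ flows to higher levels. Since a BS that was never raised has $g^{h_n}\le gp_n$,

$$A\le\sum_ng^{h_n}L_n\le gP+\delta\sum_uw_u\sum_nz_nf_{nu}g^{h_n}.$$

In the last inner sum, levels up to $t_u+M$ contribute at most $g^{t_u+M}$ in total. Each other BS contributes at most $g^{t_u}(g/2)^M$. The inner sum is thus at most $\frac54g^{t_u+M}\le2g^{t_u}$, which gives

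$$A\le gP/(1-2\delta).\tag{4}$$

**Termination.** As $P\le U\Gamma$ and $w_u\ge\delta$, inequality (4) implies $t_u\le t^*:=\log_g(2U\Gamma/\delta)$. A BS is raised only when $2\kappa_n<\pi_n\le U2^{t^*-h_n}$. This bounds the levels as claimed, and hence bounds the number of raises.

**Forming pieces.** For integers $j\ge0$, put

$$F_{uj}=\{n\in\mathcal N_u\cap V:h_n\le j\},\qquad\theta_{uj}=\min\{1,2^{t_u-j}\}-\min\{1,2^{t_u-j-1}\}.$$

Telescoping gives $f_{nu}=\sum_{j\ge h_n}\theta_{uj}$. It follows that $\sum_j\theta_{uj}z(F_{uj})=1$, while $\sum_j\theta_{uj}\le1$.

Discard the indices with $z(F_{uj})<1/2$, which contribute at most $1/2$ to the first sum. Discard also those with $j>t_u+M$, which contribute at most $N2^{-M}\le1/4$. The remaining contribution $\nu_u$ is at least $1/4$.

Each remaining index gives a piece with set $F_{uj}$ and weight $w_u\theta_{uj}z(F_{uj})/\nu_u$. Give the BSs outside $V$ a level above all these indices, so that the sets belong to $\mathcal C_h$.

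Property (a) holds by construction, and $\mu_n\le4\pi_n\le8\kappa_n$ proves (b). Every price in a piece of $u$ is at most $g^{t_u+M}$. By (4), the left side of (c) is at most

$$g^MA\le e^{2\delta}P/(1-2\delta)\le(1+5\delta)P.\qquad∎$$

One copy in each $F_i$ makes routing possible, but that copy may be overloaded. We spread the load by adding an independent sample. Let $\chi(a)=e^a-1-a$.

**Lemma 2.** Let $Z$ contain each $n\in V$ independently with probability $z_n$, and define

$$\bar\ell_n=\sum_{i:n\in F_i}\frac{\omega_i}{|(Z\cup\{n\})\cap F_i|}.\tag{5}$$

If $\tau\ge0$ and $8\tau\mu_n\le1$, then $\mathbb E\,\chi(\tau\bar\ell_n)\le128\tau^2\mu_n^2$.

*Proof.* Assume $\mu_n>0$. For each piece containing $n$, let $\zeta_i=m_i/|(Z\cup\{n\})\cap F_i|$. Always $\zeta_i\le m_i$, and the Chernoff bound gives $\Pr[\zeta_i>2]\le e^{-m_i/8}$. Hence $\mathbb Ee^{\zeta_i/8}\le e^{1/4}+1\le3$.

The ratio $\bar\ell_n/\mu_n$ is a convex combination of the $\zeta_i$. By Jensen's inequality, $\mathbb E\,\chi(\bar\ell_n/(8\mu_n))\le2$. Now apply $\chi(ca)\le c^2\chi(a)$, valid for $a\ge0$ and $0\le c\le1$, with $c=8\tau\mu_n$. ∎

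### B. The Priority Rounding algorithm

Given a $\beta$-rounding for priority families, set

$$\lambda=\frac{\ln(8N)}\delta,\qquad\gamma=\frac\delta{4000\beta},\qquad\rho_s=\frac{r_s}r,\qquad\sigma_{nsk}=\frac{c_{sk}}{C_{nk}}+\frac\delta U,$$

$$L_{ns}=\sum_{u:s_u=s}y^\dagger_{nu},\qquad\kappa_{ns}=\frac\gamma{\lambda\sum_k\sigma_{nsk}},\qquad z_{ns}=\frac1\delta\Big(x^\dagger_{ns}+\frac{L_{ns}}{\kappa_{ns}}\Big).$$

The LP constraints imply

$$\sum_s\sigma_{nsk}L_{ns}\le1+\delta,\qquad\sum_s\rho_sz_{ns}\le\frac1\delta\Big(\frac{R_n}r+\frac{4\lambda}\gamma\Big).\tag{6}$$

Each BS has a storage weight $W_{n0}$ and three load weights $W_{nk}$, all initially 1. Their sum $\Phi$ over all BSs is an exponential potential in the style of [15]. Sums over $k$ range over $\{1,2,3\}$.

**Algorithm 1: Priority Rounding.** For each service $s$ in turn:

1. **Pin.** Store $s$ at every BS with $z_{ns}>1$, and keep the LP routing of $s$ to these BSs. Let $V=\{n:0<z_{ns}\le1\}$.

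2. **Discount.** For $n\in V$, divide $W_{n0}$ by $1+6\beta\rho_sz_{ns}$ and $W_{nk}$ by $1+(1+6\delta)\lambda\sigma_{nsk}L_{ns}$. Then set $p_n=\lambda\sum_k\sigma_{nsk}W_{nk}$.

3. **Rank.** Let $\mathcal U'$ contain the users of $s$ with $\sum_{n\in V}y^\dagger_{nu}\ge2\delta$, and let $w_u$ be this sum minus $\delta$. Apply Lemma 1 to $y^\dagger$, with $z_n=z_{ns}$ and $\kappa_n=\kappa_{ns}$.

4. **Sample.** Draw $Z$ as in Lemma 2, and set $q_n=2\rho_sW_{n0}+\sum_kW_{nk}\,\chi(\lambda\sigma_{nsk}\bar\ell_n)$.

5. **Cover.** Find a $2z$-net $Y\subseteq V$ for $\mathcal C_h$ with $q(Y)\le2\beta\,q\cdot z$. Store $s$ on $X=Y\cup Z$. Split each piece equally over $X\cap F_i$, and let $\ell_n$ be the amount sent to $n$.

6. **Charge.** For $n\in X$, multiply $W_{n0}$ by $e^{\rho_s}$ and $W_{nk}$ by $e^{\lambda\sigma_{nsk}\ell_n}$. If $\Phi>8N$, restart the whole algorithm.

Finally, give each user its cloud share $y^\dagger_{lu}$, rescale its routing to sum to one, and apply Lemma 4 below.

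The hypotheses of Lemma 1 hold by the definition of $z_{ns}$. Property (a) ensures that $X$ meets every $F_i$. Since $X\supseteq Z$, we have $\ell_n\le\bar\ell_n$ for $n\in X$.

### C. Guarantees

**Lemma 3.** Conditioned on the past, processing a service does not increase $\Phi$ in expectation.

*Proof.* Let the weights denote their values after Step 2, and put $P_s=\sum_{n\in V}p_nL_{ns}$. This is at least the quantity $P$ in Lemma 1. Step 2 lowered $\Phi$ by exactly

$$6\beta\rho_s\sum_{n\in V}z_nW_{n0}+(1+6\delta)P_s.\tag{7}$$

Since $e^{\rho_s}-1\le2\rho_s$ and $\ell_n\le\bar\ell_n$, Step 6 raises $\Phi$ by at most $\sum_np_n\ell_n+q(X)$. Property (c) bounds the first term by $(1+5\delta)P_s$.

By (5), $q_n$ is independent of the event $n\in Z$. Therefore

$$\mathbb E\,q(X)\le(1+2\beta)\sum_nz_n\mathbb Eq_n\le3\beta\sum_nz_n\mathbb Eq_n.$$

Property (b) gives $\lambda\sigma_{nsk}\mu_n\le8\gamma\le1/8$. Lemma 2 then yields

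$$\mathbb Eq_n\le2\rho_sW_{n0}+1024\gamma\,p_n\mu_n.$$

Using (c) once more,

$$\sum_nz_np_n\mu_n=\sum_i\omega_i\sum_{n\in F_i}\frac{z_n}{m_i}p_n\le\frac54P_s.$$

Thus $\mathbb E\,q(X)\le6\beta\rho_s\sum_nz_nW_{n0}+3840\beta\gamma P_s$. As $3840\beta\gamma\le\delta$, the expected increase is at most (7). ∎

The last step is a standard iterative relaxation [16].

**Lemma 4.** A fractional routing on an integral placement can be made integral in polynomial time. The cloud load does not increase, and each load of type $k$ increases by at most $3\max_sc_{sk}$.

*Proof.* Minimize the cloud load over routings on this placement, using the current BS loads as capacities. Take an optimal vertex and fix its integral variables.

Suppose a nonempty set $E$ of fractional variables remains. Let it involve $U'$ users, and let $N'$ BSs still have constraints. At a vertex, $|E|\le U'+3N'$, so

$$0<\sum_{e\in E}(1-y_e)=|E|-U'\le3N'.$$

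Hence the variables of some constrained BS contribute at most 3 to this sum. Delete its three constraints and repeat. Its loads can subsequently grow by at most $3\max_sc_{sk}$, and the objective never increases. ∎

**Theorem 3.** There is $H_0=O(\varepsilon^{-2}\log^2(NU))$ with the following property. Given a $\beta$-rounding for every $\mathcal C_h$ with at most $H_0$ levels, Algorithm 1 returns an $\varepsilon$-solution in which each BS $n$ stores at most

$$\frac{120\beta}\varepsilon R_n+O\big(\beta^2\varepsilon^{-3}\log N\big)\,r.\tag{8}$$

The expected number of operations and rounding calls is polynomial in the input size and $1/\varepsilon$.

*Proof.* **Levels and time.** Whenever Step 3 is reached, the load weights are at most $8N$. By (6), they are at least $e^{-2\lambda}$. For $n\in V$ we have $x^\dagger_{ns}>0$, so $\delta/U\le\sigma_{nsk}\le2$. Together with $\beta\le N$, this gives $\log\Gamma=O(\delta^{-1}\log(NU))$. Lemma 1 therefore uses at most $H_0$ levels.

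By Lemma 3, $\Phi$ is a nonnegative supermartingale within each run, starting at $4N$. It ever exceeds $8N$ with probability at most $1/2$, so the expected number of runs is at most two. All exponents are polynomially bounded, so polynomial precision suffices.

**Storage.** After a successful run, every weight is at most $8N$. Taking the logarithm of $W_{n0}$ bounds the data stored in Step 5, in units of $r$, by $\ln(8N)+6\beta\sum\rho_sz_{ns}$. The sum is over services not pinned at $n$. A pinned service adds $\rho_s\le\rho_sz_{ns}$. Now (6) gives (8).

**Loads.** Taking the logarithm of $W_{nk}$ and adding the pinned services bounds each load, relative to its capacity, by

$$\delta+(1+6\delta)(1+\delta).$$

Step 3 discards at most $2\delta$ of any user's request. The final rescaling therefore costs a factor of at most $1/(1-2\delta)$. Relative loads are then at most $1+12\delta\le1+\varepsilon$, and the cloud load is at most $(1+\varepsilon)\xi$. Lemma 4 completes the proof. ∎

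Theorems 1 and 3 give the announced characterization. Fix any coverage family and let $\beta^*=\max_h\operatorname{gap}(\mathcal C_h)$. Allowing an additive number of services that depends only on $N$ and $\varepsilon$, the best storage factor valid for all instances on this family lies between $\beta^*$ and $120\beta^*/\varepsilon$.

## V. Extension and Practical Cases

### A. Arbitrary coverage

Any LP rounding for the covering problem behind plain caching can be used for service placement.

**Theorem 4.** Given an $\alpha$-rounding for $\mathcal C$, Theorem 3 applies with

$$\beta=O\big(\alpha\,(\log\log(NU)+\log(1/\varepsilon))^2\big).$$

*Proof.* Let $J=\lceil\log_2H_0\rceil+1$. An initial segment of levels is a union of at most $J$ dyadic intervals. For every dyadic interval, apply the given rounding to $Jz$ restricted to the BSs with levels in that interval.

A priority set of value at least 1 has value at least $1/J$ in one of its intervals, so it meets the union of the outputs. Each BS takes part in at most $J$ calls. The total cost is therefore at most $\alpha J^2\,q\cdot z$. ∎

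### B. Disk-shaped cells

We use the quasi-uniform sampling theorem of Chan, Grant, Könemann and Sharpe [8], which refines [7], in its LP-relative form.

**Fact 1 [8].** Fix a constant $c$ and let $\varphi\ge1$. Suppose that, for every $B\subseteq\mathcal N$ and $j\ge1$, the family of *traces* $\{F\cap B:F\in\mathcal F\}$ has at most $\varphi|B|j^c$ nonempty members of size at most $j$. Then $\mathcal F$ has an $O(\log(2\varphi))$-rounding that runs in expected polynomial time.

For each radius $\varrho$, partition the plane into half-open squares of side $\varrho/2$. A *cluster* consists of the BSs of that radius whose centers lie in one square. The next proof combines the ABA-free property [17] with a sampling argument of Clarkson and Shor [18], in the form used in [19].

**Lemma 5.** For every cluster and every $h$, the restriction of $\mathcal C_h$ to the cluster satisfies the hypothesis of Fact 1 with $\varphi=O(1)$ and $c=7$.

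*Proof.* Scale the radius to 1. Refine the levels to a strict order, which we describe as *earlier* and *later*. This only enlarges the family.

Users in the closed square are covered by the whole cluster, and contribute at most $|B|$ nonempty traces on $B$. Every other user lies beyond one of the four side lines. By symmetry, it suffices to count the traces of users above the square. Order the BSs from left to right, breaking ties arbitrarily.

**A forbidden pattern.** We claim that there are no users $u,v$ and BSs $a,b,c$, in this horizontal order, with

$$a,c\in\mathcal N_u\setminus\mathcal N_v,\qquad b\in\mathcal N_v\setminus\mathcal N_u.\tag{9}$$

Let $f_u$ describe the lower unit semicircle centered at $u$, with value $+\infty$ outside its domain. A BS of the cluster covers $u$ exactly when it lies on or above this graph. So (9) requires $f_u<f_v$ at the abscissas of $a$ and $c$, and $f_v<f_u$ at that of $b$.

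By reflection, assume that $v$ is not to the right of $u$. Both functions are then finite at the abscissas of $a$ and $b$. They are translates of one convex function, so $f_v-f_u$ is nondecreasing on their common domain. This contradicts its signs at $a$ and $b$.

**Two-element traces.** We show that any subset $B$ has at most $3|B|$ traces of size two. Write each as $(a,n)$, with $a$ earlier than $n$. For each $n$, set aside the pairs with its leftmost and rightmost earlier partners. This removes at most $2|B|$ pairs.

For a remaining pair $(a,n)$, there is a trace $(a',n)$ with $a$ horizontally between $a'$ and $n$. Its user is covered by $a'$ and $n$, but not by $a$. If there were a trace $(a,n')$ with $n'$ later than $n$, its user would be covered by $a$, but by neither $a'$ nor $n$. This is pattern (9). Hence each $a$ is the earlier member of at most one remaining pair.

**Larger traces.** For $j\ge2$, join two elements of $B$ if they lie in a common trace of size at most $j$. Take any $B'\subseteq B$ and sample its elements independently with probability $1/j$. Each edge inside $B'$ becomes a two-element trace on the sample with probability at least $1/(ej^2)$. The expected number of such traces is at most $3|B'|/j$, so $B'$ spans at most $3ej|B'|$ edges.

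We can therefore list $B$ so that each element has at most $17j$ neighbors after it in the list. A trace of size at most $j$ consists of its first listed element and some of these neighbors. No set of eight elements is shattered, because $\binom82>3\cdot8$. The Sauer–Shelah lemma now gives $O(j^7)$ traces for each first element. ∎

**Theorem 5.** Suppose that the coverage regions are disks with $T$ distinct radii. In expected polynomial time, one can find an $\varepsilon$-solution satisfying (8) with

$$\beta=O\big(\min\{T,\ \log\log(NU)+\log(1/\varepsilon)\}\big).$$

*Proof.* A coverage set meets at most $25T$ clusters. A priority set of value at least 1 thus has value at least $1/(25T)$ in some cluster. By Lemma 5 and Fact 1, we can round $25Tz$ in each cluster at constant-factor cost. The clusters are disjoint, so this is an $O(T)$-rounding.

For the second bound, any $b$ disks define $O(bj)$ nonempty coverage sets of size at most $j$ [20]. Applying this at each of the $H_0$ thresholds gives $\varphi=O(H_0)$ in Fact 1. Theorem 3 applies in both cases. ∎

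By Theorem 2, the resulting factor $O(T/\varepsilon)$ is tight for $T\ge3$, and $O(\log\log NU)$ is tight for arbitrary radii and fixed $\varepsilon$. Since services are rounded separately, the radii may also depend on the service, provided each service has at most $T$ of them.

### C. Constructing a feasible solution

An operator that cannot exceed any capacity can reserve the slack beforehand. Subtract the additive term of (8) from each $R_n$ and divide by $120\beta/\varepsilon$. Replace each $C_{nk}$ by $(C_{nk}-3\max_sc_{sk})/(1+\varepsilon)$.

If these values are positive, running Algorithm 1 on the reduced network gives a solution that satisfies every constraint of the real one. Its cloud load is at most $1+\varepsilon$ times the optimum of the reduced network.

## VI. Conclusion

For rounding the JSPRR relaxation, computation and bandwidth constraints amount to a priority order on the BSs, up to a factor $O(1/\varepsilon)$ and an additive storage term. With a fixed number of disk radii, fixed $\varepsilon$ and logarithmic storage, this yields a constant storage overhead at any density, while all other loads stay nearly exact. The constants are large, and we have not evaluated the algorithm experimentally. It remains open whether the square in Theorem 4 is necessary, and whether a stronger relaxation can remove the dependence on the number of radii.
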